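# When Does Cheaper Insurance Pay More? Monotone Demand under Maxmin Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a buyer with Maxmin-Expected Utility preferences who pays a fixed premium to a risk-neutral insurer. We ask whether, for every belief of the insurer, a lower safety loading weakly raises the optimal indemnity in every state. This is true for a single prior, and we determine the sets of priors for which it remains true. With finitely many states and without the no-sabotage condition, it holds for all losses that distinguish the states exactly when the priors form a polytope whose faces are described by event trees, each branching probability being either known or unrestricted. The criterion does not depend on the utility function, and it extends to general state spaces through finite marginals. With the no-sabotage condition, monotonicity holds for all losses and concave utilities exactly when the priors form the core of a convex capacity. Imposing the condition can therefore destroy monotonicity. It can also restore it: on a finite state space with exponential or linear utility, it does so for Rényi balls.

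*Keywords:* Optimal Insurance, Multiple Priors, Comparative Statics, No-Sabotage Condition, Convex Capacities.

## 1. Introduction

A basic prediction of the theory of insurance demand is that a better price buys more coverage. In Arrow's model [1], a decision maker (DM) who spends a given premium chooses a deductible, and a cut in the safety loading lowers that deductible. No loss is reimbursed less than before. The conclusion survives any disagreement between the DM's prior and the insurer's, even though the deductible does not.

### Ambiguity in Insurance Demand

Birghila, Boonen, and Ghossoub [3] study the fixed-premium problem for a DM with the Maxmin-Expected Utility (MEU) preferences of Gilboa and Schmeidler [13]. They do so with and without the *no-sabotage* condition, under which both the indemnity and the retention must be nondecreasing in the loss. Their optimal contract is also optimal for a single worst-case prior. One contract therefore cannot distinguish their DM from a Bayesian.

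The worst-case prior moves with the loading, however, which raises a question about two contracts. *For which sets of priors does cheaper insurance pay at least as much in every state?* Since the premium is fixed, a failure cannot be attributed to the wealth spent on insurance.

Failures do occur. In Example 5.3, the possible losses are $(14,28,42)$, the premium is $10$, and the priors form a Rényi ball containing the insurer's belief. The unique optimal indemnity is $(0,7,35)$ at a loading of 25%, and $(0,14,28)$ at zero loading.

### This Paper's Contribution

We take the insurer to be risk-neutral and require monotonicity for every belief she may hold.

First, we drop the no-sabotage condition. For finitely many states with distinct positive losses, demand is monotone exactly when the set of priors is a *tree polytope* (Theorem 3.1). The criterion is the same whether one fixes the utility and varies the loss, or fixes the loss and varies the utility. Cores of convex capacities satisfy it, and so do sets defined by bounds on probability ratios. With at least three states, nontrivial Rényi balls of finite order do not. Corollary 3.3 treats general state spaces.

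Second, we impose the no-sabotage condition. For a given ranking of the states, demand is monotone for all loss sizes and concave utilities exactly when one prior is stochastically largest (Theorem 3.4). The DM then ranks all admissible contracts as a Bayesian would. Requiring this for every ranking characterizes Choquet-Expected Utility within MEU (Corollary 3.5).

Third, for finitely many states and exponential or linear utility, the no-sabotage condition makes demand monotone for divergence balls (Theorem 4.1).

### Other Related Literature

Insurance can be a Giffen good through wealth effects [15]. Fan and Xu [11] use such effects to show that expenditure can fall as ambiguity grows, in a model where one prior is least favorable for all contracts. Work following [3], such as [4], finds optimal contracts for specified ambiguity sets. We know of no earlier classification of the sets that give monotone indemnities.

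Quah [17] derives normal demand from concavity and supermodularity. His argument covers single priors and cores, and we use it for the easy half of Theorem 3.4. Dziewulski and Quah [10] characterize normality under linear objectives through an order on constraint sets. Whitmeyer [21] derives Yaari's dual representation from comparative statics for general payoffs with a common ranking of states, a result similar in spirit to Theorem 3.4.

In congestion games, matroid and series-parallel structures are known to be sufficient for monotone equilibrium loads [6, 12]. These are analogues of two special cases of Theorem 3.1, whose condition is also necessary. Lemma 2.5 is a linear-algebra version of Duffin's theorem on series-parallel networks [8], and we do not claim its combinatorial content as new.

Section 2 sets out the model, and Section 3 proves the two characterizations. Section 4 treats exponential and linear utility, Section 5 gives examples, and Section 6 concludes. Appendix A proves Lemma 2.5.

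## 2. Setup and Preliminaries

### 2.1. The DM's and the Insurer's Preferences

The loss $X$ is a bounded nonnegative random variable on $(S,\mathcal G)$. As in [3], the DM's priors form a nonempty, convex, weak$^*$-compact set $\mathcal C$ of countably additive probabilities. Write
$$\mathcal E(Z):=\max_{P\in\mathcal C}\mathbb E_P[Z].$$

**Assumption 1.** The utility $u:\mathbb R\to\mathbb R$ is concave, strictly increasing, and of class $C^1$.

The DM has wealth $W_0$ and pays a premium $\Pi_0>0$. Her disutility from retaining $r$ is $\ell(r):=-u(W_0-\Pi_0-r)$. The insurer has belief $Q$ and loading $\rho\ge0$, and accepts an indemnity $Y$ if $\mathbb E_Q[Y]\le b:=\Pi_0/(1+\rho)$.

### 2.2. Admissible Indemnity Functions

Let $\mathcal I$ be the set of $\sigma(X)$-measurable $Y$ with $0\le Y\le X$. Let $\hat{\mathcal I}\subset\mathcal I$ consist of those $Y$ for which both $Y$ and the retention $R=X-Y$ are nondecreasing in $X$. Both sets are invariant under $Y\mapsto X-Y$. For $\mathcal F\in\{\mathcal I,\hat{\mathcal I}\}$, the DM solves
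$$\min_{Y\in\mathcal F}\ \mathcal E\big(\ell(X-Y)\big)\quad\text{s.t.}\quad \mathbb E_Q[Y]\le b.\tag{$P_b$}$$

**Definition 2.1.** Demand is *monotone* if, for all $0<b_1<b_2$, there are solutions $Y_j$ of $(P_{b_j})$ with $Y_1\le Y_2$.

A failure thus means that no choice of solutions is ordered. Our counterexamples can all be realized by nonnegative loadings. When $u$ is prescribed, their losses can be taken below $\Pi_0$. Otherwise, translating $u$ allows any $\Pi_0$.

### 2.3. Finitely Many States

When $S=\{1,\dots,n\}$, we identify measures and random variables with vectors, and we let $X=(x_1,\dots,x_n)$ take distinct values. Then $\mathcal I$ is the box $[0,X]$. If $x_1<\dots<x_n$, the set $\hat{\mathcal I}$ is given by
$$0\le Y_i-Y_{i-1}\le x_i-x_{i-1},\qquad x_0=Y_0=0.$$
Inside proofs, we also allow $\ell$ to have kinks. For $\mathcal F=\mathcal I$, we also allow $X$ to have repeated values, keeping the whole box as the admissible set.

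**Lemma 2.2.** *Let $S$ be finite. Suppose that $\mathcal C^k\to\mathcal C$ in the Hausdorff metric, $\ell^k\to\ell$ locally uniformly, $X^k\to X$, and $Q^k\to Q$. For $\hat{\mathcal I}$, let all losses be increasing in the state. If demand is monotone for every $k$, it is monotone in the limit.*

*Proof.* Fix $b_1<b_2$ and take a cluster point of ordered optimal pairs. It is ordered and feasible. Let $Y$ be feasible in the limit problem at $b_j$. Keeping the fractions $Y_i/x_i$, or the corresponding fractions of increments for $\hat{\mathcal I}$, gives admissible $Y^k\to Y$. Since $b_j>0$, multiplication by factors tending to one makes these feasible. Passing to the limit in the optimality inequalities proves the claim. ∎

Hence a counterexample with kinks or repeated losses yields one with smooth, strictly concave $u$, distinct losses, and $Q$ of full support.

For $P\in\mathcal C$, let $N(P):=\{Z:P\cdot Z=\mathcal E(Z)\}$ be the normal cone at $P$.

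**Lemma 2.3.** *Let $P\in\mathcal C$, and let $Q$ be proportional to a nonzero vector $w\ge0$. Let $M$ be the set of minimizers of $P\cdot\ell(R)-w\cdot R$ over $R\in\mathcal F$, and put $M^*:=\{R\in M:\ell(R)\in N(P)\}$. If $R\in M^*$, then the optimal retentions at $b=\mathbb E_Q[X-R]$ are exactly the $R'\in M^*$ with $w\cdot R'=w\cdot R$.*

*Proof.* A feasible $R'$ has $w\cdot R'\ge w\cdot R$. Therefore
$$\mathcal E(\ell(R'))\ge P\cdot\ell(R')\ge P\cdot\ell(R)+w\cdot(R'-R)\ge\mathcal E(\ell(R)).$$
The stated conditions are those for equality throughout. ∎

### 2.4. Tree Polytopes

**Definition 2.4.** A *tree model* on a finite nonempty set $E$ is an affine subspace $\mathcal A\subset\{y\in\mathbb R^E:\sum_i y_i=1\}$ defined recursively. If $|E|=1$, then $\mathcal A=\{1\}$. Otherwise, there are a partition $E=E_1\cup E_2$ and tree models $\mathcal A_k$ on $E_k$ such that one of the following holds:

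- *Risk node:* $\mathcal A=\theta\mathcal A_1\times(1-\theta)\mathcal A_2$ for some $\theta\in(0,1)$.
- *Ambiguity node:* $\mathcal A$ is the affine hull of $(\mathcal A_1\times\{0\})\cup(\{0\}\times\mathcal A_2)$.

A polytope of priors is a *tree polytope* if the affine hull of each nonempty face is a tree model on some $E\subset S$, with zero coordinates outside $E$.

At a risk node, the conditional probability of $E_1$ is known. At an ambiguity node, it is unrestricted. Different faces may use different trees. By induction, a tree model is defined by $\sum_i y_i=1$ together with one equation
$$y(A)=\theta\,y(B)\tag{2.1}$$
for each risk node, where $B$ is the event at that node and $A$ is its first branch.

Call a point of an affine space *basic* if no other point of the space has its support contained in that point's support. Equivalently, its support is minimal, since moving along a line through two points with the same support eliminates a coordinate. For an affine space $\mathcal A$ of vectors summing to one, put
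$$\mathcal A^*:=\{Z\in\mathbb R^E:\ y\cdot Z=1\text{ for all }y\in\mathcal A\}.$$
This affine space contains $\mathbf 1$ and spans $(\mathcal A-\mathcal A)^\perp$.

**Lemma 2.5.** *Suppose that such a space $\mathcal A$ contains a strictly positive vector. Then $\mathcal A$ is a tree model if and only if every basic point of $\mathcal A^*$ is nonnegative.*

The proof is in Appendix A. We also use the *conformal decomposition* theorem [18]: every nonzero vector $d$ in a linear subspace of $\mathbb R^E$ is a sum of vectors $c$ of minimal nonempty support in that subspace, each satisfying $c_id_i>0$ whenever $c_i\neq0$.

## 3. Monotonicity of Optimal Indemnity Functions

### 3.1. Without the No-Sabotage Condition

**Theorem 3.1.** *Let $S$ be finite, let $\mathcal F=\mathcal I$, and consider losses with distinct values and utilities satisfying Assumption 1. Fix one such utility $u_0$ and one such loss $X_0>0$. The following are equivalent:*

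*(a) $\mathcal C$ is a tree polytope.*

*(b) Demand is monotone for all $u$, $X$, and $Q$.*

*(c) Demand is monotone for $u=u_0$, all $X$, and all $Q$ of full support.*

*(d) Demand is monotone for $X=X_0$, all strictly concave $u$, and all $Q$ of full support.*

*Proof.* Clearly (b) implies (c) and (d). Steps 1 and 2 prove that (a) implies (b). Steps 3 and 4 prove that each of (c) and (d) implies (a).

**Step 1: smooth costs.** Assume (a). Let $g(Z)=\sum_i g_i(Z_i)$, where each $g_i:\mathbb R\to\mathbb R$ is differentiable and strongly convex. Let $Z(V)$ minimize $g$ over the polyhedron
$$\{\mathcal E\le V\}=V\mathbf 1+\{\mathcal E\le0\}.$$
The minimizer is unique and locally bounded in $V$, hence continuous in $V$. We claim that it is nondecreasing.

The Kuhn–Tucker conditions give $-\nabla g(Z(V))=\lambda P$, with $\lambda\ge0$ and $P\in\mathcal C$. If $\lambda>0$, then $P\cdot Z(V)=V$. On the set of $V$ with $\lambda=0$, the function $Z$ is constant. Classify the other $V$ by the face of $\mathcal C$ having $P$ in its relative interior.

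Take $V<V'$ in one class. Let $\mathcal A$, a tree model on $E$, be the affine hull of the corresponding face. Put
$$d:=Z(V')-Z(V),\qquad y:=\nabla g(Z(V'))-\nabla g(Z(V)).$$
These vectors have the same coordinatewise signs. Since $y\in\operatorname{span}\mathcal A$, both vanish outside $E$. Moreover, $d/(V'-V)\in\mathcal A^*$, so
$$0<d\cdot y=(V'-V)(\mathbf 1\cdot y).$$
Decompose $d$ conformally in $\operatorname{span}\mathcal A^*$. Each summand $c$ satisfies
$$0<c\cdot y=(P\cdot c)(\mathbf 1\cdot y).$$
Thus $P\cdot c>0$, and $c/(P\cdot c)$ is a basic point of $\mathcal A^*$. Lemma 2.5 gives $c\ge0$, and hence $d\ge0$.

By continuity, $Z$ is nondecreasing on the closure of each class. There are finitely many classes, so every $V'>V$ close enough to $V$ shares such a closure with $V$, and then $Z(V')\ge Z(V)$. A continuous function with this property is nondecreasing.

**Step 2: the insurance cost.** Define
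$$f_i(z):=Q_i\big(x_i-\ell^{-1}(z)\big)\quad\text{on }[\ell(0),\ell(x_i)],$$
and $f_i:=+\infty$ elsewhere. Then $f:=\sum_i f_i$ is convex, and it is nonnegative and continuous on its compact domain. Apply Step 1 to
$$g_i^k(z):=\min_{z'}\{f_i(z')+k(z-z')^2\}+z^2/k.$$
Fix $V\ge\ell(0)$. Let $Z^k$ and $Z^*$ minimize $g^k$ and $f$, respectively, over $\{\mathcal E\le V\}$. The vector $\tilde Z^k$ attaining the inner minima at $Z^k$ satisfies
$$f(\tilde Z^k)+k|Z^k-\tilde Z^k|^2\le f(Z^*)+|Z^*|^2/k.$$
Hence $(Z^k)$ is bounded, and its cluster points minimize $f$ over $\{\mathcal E\le V\}$.

Now let $V_1\ge V_2$ be the optimal values at $b_1<b_2$. Along a common subsequence, we obtain minimizers $Z_1\ge Z_2$ of $f$ at these two levels. Comparison with an optimal contract gives $f(Z_j)\le b_j$. Therefore $Y_j:=X-\ell^{-1}(Z_j)$ solves $(P_{b_j})$, and $Y_1\le Y_2$.

**Step 3: the local structure of $\mathcal C$.** Assume (c) or (d). For $P\in\mathcal C$, put
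$$E:=\operatorname{supp}P,\qquad T:=\operatorname{span}N(P),\qquad\mathcal A(P):=P+T^\perp.$$
The cone $N(P)$ contains $\pm\mathbf 1$ and $-\mathbf 1_{\{i\}}$ for $i\notin E$. We may therefore regard $\mathcal A(P)$ as an affine space of vectors on $E$ summing to one. We claim that it is a tree model.

Otherwise, Lemma 2.5 gives a basic point $c$ of $\mathcal A(P)^*$ with some $c_m<0$. Write $K:=\operatorname{supp}c\subset E$. Then $P\cdot c=1$. Every $c'\in T$ supported in $K$ is a multiple of $c$, because $c+c'-(P\cdot c')c$ belongs to $\mathcal A(P)^*$ and must equal $c$.

Choose $Z$ in the relative interior of $N(P)$. Perturbing it along $c$ and adding a constant, we may assume that $Z>0$ and that $Z_i\ne Z_j$ for $i\in K$, $j\notin K$. For small $|t|$, we have $Z+tc\in N(P)$.

*Case 1: (c) holds.* Take
$$\ell(r)=r,\qquad X=Z+\mathbf 1_K,\qquad w=P+\mathbf 1_{S\setminus K}.$$
In Lemma 2.3, $M$ consists of the retentions equal to $Z$ outside $K$. Thus $M^*$ is a segment of $Z+\mathbb Rc$ with $Z$ in its interior. Since $w\cdot c=1$, the retention $Z+tc$ is uniquely optimal at a positive budget that strictly decreases in $t$, for small $|t|$. The indemnity in state $m$ strictly increases in $t$, so demand is not monotone.

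Let $\ell_0$ correspond to $u_0$. Then
$$\ell^k(r):=k\big(\ell_0(r/k)-\ell_0(0)\big)/\ell_0'(0)\longrightarrow r$$
locally uniformly. Choose $X^k\to X$ with distinct values and $Q^k\to Q$ with full support. By Lemma 2.2, monotonicity fails for $(\ell^k,X^k,Q^k)$ when $k$ is large. After rescaling, it fails for $(\ell_0,X^k/k,Q^k)$, contradicting (c).

*Case 2: (d) holds.* Choose a strictly increasing, convex, piecewise linear $\ell$ with kinks exactly where its value lies in $\{Z_i:i\notin K\}$. After an increasing affine change of its argument, $R^0:=\ell^{-1}(Z)$ satisfies $0<R^0<X_0$. Let $s_i$ be the average of the two one-sided slopes of $\ell$ at $R_i^0$, and put $w_i:=P_is_i$.

A retention lies in $M$ exactly when it equals $R^0$ on $E\setminus K$ and stays in the same linear piece as $R^0$ in each state of $K$. Therefore every $R\in M^*$ satisfies, for some $t$,
$$\ell(R)=Z+tc\ \text{ on }E,\qquad w\cdot(R-R^0)=t.$$
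Conversely, $\ell^{-1}(Z+tc)\in M^*$ for small $|t|$. By Lemma 2.3, monotonicity again fails in state $m$. Lemma 2.2 now contradicts (d).

**Step 4: $\mathcal C$ is a polytope.** We may assume that $\mathcal C$ is not a singleton. Take $P_0$ in its relative interior. Let $\mathcal C^\circ$ be the polar of $\mathcal C-P_0$ within $L:=\operatorname{span}(\mathcal C-P_0)$. By Straszewicz's theorem [19, Theorem 18.6], the compact convex set $\mathcal C^\circ$ is the closed convex hull of its exposed points. It suffices to show that there are finitely many.

For each exposed point $W$, there is $P\in\mathcal C$ with $W\cdot(P-P_0)=1$ and $N(P)=L^\perp+\mathbb R_+W$. Thus
$$\mathcal A(P)=\{y\in\operatorname{aff}\mathcal C:\ W\cdot(y-P_0)=1\}.$$
This is a supporting hyperplane of $\mathcal C$ within its affine hull, and it determines $W$.

By Step 3, it is a tree model. One of its defining equations must fail somewhere on $\operatorname{aff}\mathcal C$, and that equation alone then defines it within $\operatorname{aff}\mathcal C$. The equation is either $y_i=0$ or of the form (2.1) with $P(B)>0$. In the latter case, $y(A)-\theta y(B)$ does not change sign on $\mathcal C$. Hence $\theta$ is the maximum or minimum of $P'(A)/P'(B)$ over $P'\in\mathcal C$ with $P'(B)>0$. There are only finitely many such equations.

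Thus $\mathcal C$ is a polytope. The affine hulls of its faces are the spaces $\mathcal A(P)$, which proves (a). ∎

**Remark 3.2.** Sufficiency extends to an insurer with concave increasing utility $v$ and wealth $W^{\rm Ins}_0$. Her participation constraint has the form $\mathbb E_Q[m(Y)]\le b$, where
$$m(y):=v(W_0^{\rm Ins}+\Pi_0)-v\big(W_0^{\rm Ins}+\Pi_0-(1+\rho)y\big).$$
Step 2 applies with $f_i(z)=Q_i\,m(x_i-\ell^{-1}(z))$. For a tree polytope, lowering her reservation utility therefore raises the indemnity in the sense of Definition 2.1.

A *finite marginal* of $\mathcal C$ is the set of restrictions of its priors to a finite measurable partition.

**Corollary 3.3.** *Let $(S,\mathcal G)$ be arbitrary, let $\mathcal F=\mathcal I$, and fix $u$ satisfying Assumption 1. Demand is monotone for all bounded losses and all $Q$ if and only if every finite marginal of $\mathcal C$ is a tree polytope.*

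*Proof.* Necessity follows by applying Theorem 3.1 to losses with finitely many values.

For sufficiency, choose a probability $\mu$ dominating $Q$ with respect to which $\mathcal C$ is uniformly absolutely continuous. It exists because $\mathcal C$ is weakly compact; see [5] and [9, Theorem IV.9.2]. Then $\mathcal E$ is continuous under bounded $\mu$-a.s. convergence.

Put $X^k:=2^{-k}\lfloor2^kX\rfloor$. For any $Y$ feasible at $b$, martingale convergence gives
$$\min\{\mathbb E_\mu[Y\mid X^k],X^k\}\longrightarrow Y\qquad\mu\text{-a.s.}$$
After multiplication by factors tending to one, these contracts are feasible for $X^k$. Hence the upper limit of the optimal values for $X^k$ is at most the value for $X$.

Theorem 3.1 supplies ordered optimal pairs for $X^k$ at $b_1<b_2$. They are feasible for $X$, and they are minimizing sequences because $X^k\to X$ uniformly. By weak compactness in $L^2(\mu)^2$ and Mazur's lemma, suitable convex combinations of their tails converge $\mu$-a.s. The pointwise upper limits of these combinations are ordered and feasible. They are optimal by convexity. ∎

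### 3.2. With the No-Sabotage Condition

**Theorem 3.4.** *Let $(S,\mathcal G)$ be arbitrary, let $\mathcal F=\hat{\mathcal I}$, and fix a bounded loss $X_0$. The following are equivalent:*

*(a) Demand is monotone for all $u$ satisfying Assumption 1, all $Q$, and all $X=g(X_0)$ with $g$ bounded, nonnegative, and nondecreasing.*

*(b) Some $P^*\in\mathcal C$ satisfies $P^*(X_0>t)\ge P(X_0>t)$ for all $t$ and all $P\in\mathcal C$.*

*Proof.* Assume (b). Every admissible retention is nondecreasing in $X_0$, so the objective equals $J(Y):=\mathbb E_{P^*}[\ell(X-Y)]$. Solutions $Y_j$ at $b_1<b_2$ exist by the Arzelà–Ascoli theorem. If $\mathbb E_Q[Y_2]\le b_1$, then $Y_2$ solves both problems. Otherwise, following [17], put
$$Y_2':=Y_1+\theta(Y_2-Y_1)^+,\qquad Y_1':=Y_2-\theta(Y_2-Y_1)^+,$$
with $\theta\in[0,1]$ chosen so that $\mathbb E_Q[Y_j']=\mathbb E_Q[Y_j]$. These contracts belong to the convex lattice $\hat{\mathcal I}$. In each state, they lie between $Y_1$ and $Y_2$ and have the same sum. Convexity of $\ell$ gives
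$$J(Y_1')+J(Y_2')\le J(Y_1)+J(Y_2).$$
Hence $Y_2'$ is optimal at $b_2$, and $Y_2'\ge Y_1$.

Now suppose that (b) fails.

**Step 1: a finite obstruction.** By compactness, finitely many events $\{X_0>t\}$ have no common probability maximizer in $\mathcal C$. Take a minimal such family $A_2\supset\dots\supset A_n$, where $n\ge3$. It cuts $S$ into $n$ nonempty cells. We treat these as states $1,\dots,n$, so that $A_i=\{i,\dots,n\}$. Put
$$U:=\mathbf 1_{A_2},\qquad G:=\sum_{i\ge3}\mathbf 1_{A_i}.$$
By minimality, some $P'\in\mathcal C$ maximizes the probabilities of $A_3,\dots,A_n$ simultaneously. Every maximizer of $\mathbb E_P[G]$ must do the same, so $\mathcal E(U+G)<\mathcal E(U)+\mathcal E(G)$.

The convex function $\tau\mapsto\mathcal E((1-\tau)U+\tau G)$ is therefore not affine on $[0,1]$. It has uncountably many supporting slopes at interior points, and only countably many can have a nondegenerate interval of contact. Choose a supporting line touching at a single point $\tau\in(0,1)$. This line is given by some $P\in\mathcal C$, because the subgradients of a support function belong to the underlying compact convex set.

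The vector $Z:=(1-\tau)U+\tau G$ is strictly increasing, with $Z_1=0$. For $a,a'\ge0$,
$$aU+a'G\in N(P)\iff aU+a'G\in\mathbb R_+Z.\tag{3.1}$$
Since $U\notin N(P)$, we have $P(A_2)<1$, so $P_1>0$. Since $G\notin N(P)$, we have $P\cdot G<P'\cdot G$, whereas $P\cdot Z\ge P'\cdot Z$. Thus
$$P(A_2)>P'(A_2)\ge P'(A_3)\ge P(A_3),$$
and $P_2>0$.

**Step 2: the utility and the loss.** Choose $0<z<\min\{Z_2,P\cdot Z\}$ and put $c:=Z-z\mathbf 1$. Then
$$c_1<0<c_2<\dots<c_n,\qquad P\cdot c>0.$$
Take $s_1\in(0,c_2)$ and $s_i:=c_i$ for $i\ge2$. There is a strictly increasing, convex, piecewise linear $\ell$ with slope $s_i$ near $r_i:=\ell^{-1}(Z_i)$ for every $i$. Translate its argument so that $r_1>0$. Set
$$X:=r+(1,2,\dots,2),\qquad w:=\Big(P_1s_1,\,0,\dots,0,\,\sum_{i\ge2}P_is_i\Big).$$
This loss is strictly increasing across the cells, and $r\in\hat{\mathcal I}$. The first two increments of $r$ are strictly inside their admissible intervals. All later increments are at their upper bounds.

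**Step 3: the optimal contracts.** At $R=r$, the derivative of $P\cdot\ell(R)-w\cdot R$ with respect to the increment $R_i-R_{i-1}$ is
$$\sum_{k\ge i}(P_ks_k-w_k).$$
It vanishes for $i=1,2$. For $i\ge3$, it equals $-\sum_{2\le k<i}P_ks_k<0$. By convexity and local linearity, the elements of $M$ near $r$ are exactly the vectors $R=r+(t',t,\dots,t)$ with $t,t'$ small. For these vectors,
$$\ell(R)=Z+tc+(s_1t'-c_1t)(\mathbf 1-U).$$
By (3.1), $R\in M^*$ exactly when $s_1t'=c_1t$. Near $r$, the set $M^*$ is therefore the segment
$$R(t)=r+t\,(c_1/s_1,1,\dots,1),\qquad w\cdot(R(t)-r)=t\,P\cdot c.$$
By Lemma 2.3, $R(t)$ is an isolated solution at its own budget. The solution set is convex, so it is the only solution. As $t$ increases, the budget falls and the indemnity in state 1 rises. Lemma 2.2 allows us to smooth $\ell$, and so (a) fails. ∎

**Corollary 3.5.** *For $\mathcal F=\hat{\mathcal I}$, demand is monotone for all bounded losses, all $Q$, and all $u$ satisfying Assumption 1 if and only if $\mathcal C$ is the core of a convex capacity.*

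*Proof.* Put $\bar\nu(A):=\max_{P\in\mathcal C}P(A)$. Integrating survival functions and using their right-continuity, we see that condition (b) of Theorem 3.4 is equivalent to
$$\mathcal E(X_0)=\int_0^\infty\bar\nu(X_0>t)\,dt.$$
By [20], this Choquet integral is subadditive exactly when $\bar\nu$ is submodular. In that case, it is the support function of the core of the conjugate convex capacity. A weak$^*$-compact convex set is determined by its support function, which gives both implications. ∎

## 4. The Case of an Exponential or Linear Utility for the DM

Theorem 3.4 allows the utility to vary. In contrast with Theorem 3.1, fixing it can change the answer.

**Theorem 4.1.** *Let $S$ be finite and $\mathcal F=\hat{\mathcal I}$. Let $u$ be linear, or let $u(w)=-e^{-\gamma w}$ with $\gamma>0$. Suppose that*
$$\mathcal C=\Big\{P:\ \sum_i\varphi_i(P_i)\le\delta\Big\},$$
*where each $\varphi_i:[0,1]\to\mathbb R$ is continuous and convex, and some probability satisfies the inequality strictly. Then demand is monotone for every loss with distinct values and every $Q$.*

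We use a theorem going back to Jacobi; see [2]. If a linear system has full column rank, its least-squares solution with positive weights is a convex combination of the solutions of its nonsingular square subsystems.

*Proof.* **Step 1: reductions.** Linear $\ell$ is the limit of $(e^{\gamma r}-1)/\gamma$. By Lemma 2.2 and rescaling, we may assume that $\ell(r)=e^r$ and $0<x_1<\dots<x_n$. The case $n=1$ is trivial.

Replace $\varphi_i(t)$ by its $k$th Bernstein polynomial plus $1/(kt)$. The resulting sets converge to $\mathcal C$, since strictly positive priors satisfying the strict inequality are dense in $\mathcal C$. We may thus assume that $\mathcal C$ lies in the open simplex and that the $\varphi_i$ are smooth there, with $\varphi_i''>0$.

For nonconstant $Z$, the worst-case prior is then determined by
$$\varphi_i'(P_i)=\alpha Z_i+\beta,\qquad\sum_iP_i=1,\qquad\sum_i\varphi_i(P_i)=\delta,$$
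with $\alpha>0$. Since $\mathbf 1$ and $Z$ are independent, the implicit function theorem applies. With $a_i:=\alpha/\varphi_i''(P_i)>0$, it gives
$$\dot P_i=a_i(\dot Z_i-\xi-\eta Z_i),\qquad\sum_i\dot P_i=\sum_iZ_i\dot P_i=0,\tag{4.1}$$
for suitable scalars $\xi,\eta$.

**Step 2: a barrier path.** Put $\theta_i:=(R_i-R_{i-1})/(x_i-x_{i-1})$. For $\varepsilon>0$, define on the interior of $\hat{\mathcal I}$
$$B(R):=\mathbb E_Q[X-R]-\varepsilon\sum_i\log\big(\theta_i(1-\theta_i)\big).$$
For $\lambda>0$, let $R(\lambda)$ minimize $\mathcal E(e^R)+\lambda B(R)$. The Hessian is positive definite, so this path is smooth. The vector $Z=e^{R(\lambda)}$ is strictly increasing in the state, and
$$P_iZ_i+\lambda\,\partial_iB=0.$$
Differentiate this identity with respect to $\log\lambda$, and write $s:=\lambda R'(\lambda)$. This gives
$$a_iZ_i(Z_is_i-\xi-\eta Z_i)+P_iZ_i(s_i-1)+\lambda(\nabla^2B\,s)_i=0.$$
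The quadratic form of $\nabla^2B$ is $\sum_i k_i(s_i-s_{i-1})^2$, with $k_i>0$ and $s_0=0$. Together with (4.1), we have obtained the normal equations for a weighted least-squares solution $(s,\xi,\eta)$ of
$$\text{(I)}\ \ s_i=h_i:=\eta+\xi/Z_i,\qquad\text{(II)}\ \ s_i=1,\qquad\text{(III)}\ \ s_i=s_{i-1},\qquad 1\le i\le n.$$
The weights are $a_iZ_i^2$, $P_iZ_i$, and $\lambda k_i$. The system has full column rank.

**Step 3: the sign of $s$.** By Jacobi's theorem, $s\ge0$ will follow if it holds for the solution of each nonsingular square subsystem. The selected equations (III) split $\{0,\dots,n\}$ into intervals on which $s$ is constant. Call an interval *anchored* if it contains $0$ or a selected equation (II). Its value is then $0$ or $1$, respectively. Call it *linked* if it contains a selected equation (I). By uniqueness, every interval is anchored or linked.

*Case 1: $\xi=0$.* All linked intervals have value $\eta$. At least one is anchored, since otherwise their values and $\eta$ could be shifted together. Hence $\eta\in\{0,1\}$ and $s\ge0$.

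*Case 2: $\xi\ne0$.* Now $h$ is strictly monotone, so each interval contains at most one selected equation (I). At least two intervals must be both anchored and linked. Otherwise, we could vary $(\xi,\eta)$ and adjust the unanchored intervals. These two intervals have different values. One therefore contains $0$ and an index $j$ with $h_j=0$, and the other contains an index $k>j$ with $h_k=1$. Hence $h$ is increasing, and it is positive outside the interval containing $0$. Again $s\ge0$.

Thus $R(\lambda)$ is nondecreasing in $\lambda$.

**Step 4: prescribed budgets.** As $\lambda\to\infty$, we have $B(R(\lambda))\to\min B$, and $\min B\to0$ as $\varepsilon\to0$. As $\lambda\to0$, we have $\mathcal E(e^{R(\lambda)})\to1$. This forces $R_1(\lambda)\to0$, and so $B(R(\lambda))\to\infty$.

For $0<b_1<b_2$ and small $\varepsilon$, there are therefore $\lambda_1>\lambda_2$ with $B(R(\lambda_j))=b_j$. The retention $R(\lambda_j)$ minimizes $\mathcal E(e^R)$ subject to $B(R)\le b_j$, and it is feasible for $(P_{b_j})$. Every interior $R$ with $\mathbb E_Q[X-R]<b_j$ satisfies $B(R)\le b_j$ for small $\varepsilon$, and such retentions are dense in the feasible set. Cluster points as $\varepsilon\to0$ thus give an ordered pair of solutions. ∎

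For these utilities, $\Pi_0$ affects the solutions only through $b$. The theorem therefore also covers an increase in the premium.

## 5. Examples

**Example 5.1 (Cores).** Let $S$ be finite and $\mathcal C=\{P:P(A)\ge\nu(A)\text{ for all }A\}$, with $\nu$ a convex capacity. The events whose constraints bind at $P$ are closed under unions and intersections. On $\operatorname{supp}P$, their indicators therefore span the functions constant on the blocks of a partition. The space $\mathcal A(P)$ fixes the block probabilities and imposes nothing within blocks. Thus $\mathcal C$ is a tree polytope, with risk nodes followed by ambiguity nodes.

**Example 5.2 (Bounds on probability ratios).** Let $S$ be finite, and let $\mathcal C$ be defined by inequalities $P_i\le\kappa_{ij}P_j$ for some pairs $(i,j)$, with $\kappa_{ij}>0$; compare [7]. The constraints binding at $P$ form a graph on $\operatorname{supp}P$. The space $\mathcal A(P)$ fixes the conditional distribution on each connected component and leaves the component masses free. Thus $\mathcal C$ is again a tree polytope, now with ambiguity nodes followed by risk nodes. This covers the weighted set $\mathcal C_{\mathcal W}$ of [3] when all nonnegative nondecreasing weights are allowed.

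It also covers every finite marginal of
$$\mathcal C=\{P:\ t\le dP/dP_0\le\kappa t\text{ for some }t>0\},$$
the set of priors representing Gul's disappointment aversion [14]. By Corollary 3.3, demand without the no-sabotage condition is monotone for this set on any state space.

Now take $\kappa=2$ and three equally likely states. Only $(1,2,2)/5$ maximizes $P_2+P_3$, whereas $(1,1,2)/4$ has a larger $P_3$. By Theorem 3.4, imposing the no-sabotage condition destroys monotonicity for some $u$, $X$, and $Q$.

**Example 5.3 (Rényi ambiguity set).** Let $n\ge3$. Consider a Rényi ball of order $\alpha\in[1,\infty)$, with positive radius and a center of full support, that is not the whole simplex. Its boundary meets the open simplex and, by strict convexity, contains no segment there. It is therefore not a polytope. Without the no-sabotage condition, monotonicity fails for every $u$, for suitable $X$ and $Q$. With the condition, Theorem 4.1 restores it for exponential and linear $u$.

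For an explicit instance, take linear $u$, $\mathcal F=\mathcal I$, and
$$\mathcal C=\Big\{P:\ \sum_{i=1}^3P_i^2\le\tfrac7{18}\Big\},\quad X=(14,28,42),\quad Q=\tfrac17(3,3,1)\in\mathcal C,\quad\Pi_0=10.$$
This is the ball of order $2$ and radius $\log(7/6)$ around the uniform distribution. Apply Lemma 2.3 with $P=(2,3,1)/6$ and $w=(3,3,1)/6$. Since $N(P)=\mathbb R\mathbf 1+\mathbb R_+(0,1,-1)$, the unique optimal indemnity at $b=10-2t/7$ is $(0,14-t,28+t)$, for $0\le t\le14$.

| Loading $\rho$ | $Y$ at loss 14 | $Y$ at loss 28 | $Y$ at loss 42 |
|---|---|---|---|
| $2/3$ | 0 | 0 | 42 |
| $1/4$ | 0 | 7 | 35 |
| $0$ | 0 | 14 | 28 |

Here $Q$ differs from the center of the ball. With a risk-averse insurer, no such difference is needed. Keep $\mathcal C$ and $u$, let $Q$ be uniform, and take $X=(10,20,30)$. In Remark 3.2, choose the piecewise linear cost $m(y)=\max\{y,3y-20\}$. For $P=(1,2,3)/6$,
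$$\sum_i m(Y_i)\ge6\,\mathbb E_P[Y]-30,$$
with equality exactly when $Y_1\le10=Y_2\le Y_3$. The argument of Lemma 2.3 shows that $(t,10,20-t)$ is uniquely optimal under $\sum_i m(Y_i)\le50-2t$, for $0\le t\le10$. These contracts satisfy the no-sabotage condition and are not ordered. The insurer's risk neutrality therefore cannot be dropped from Theorem 4.1.

**Example 5.4 (Wasserstein ambiguity set).** Let $0<x_1<\dots<x_n$ with $n\ge4$. Let $\mathcal C$ be the 1-Wasserstein ball on these points, with a center $P_0$ of full support and radius $0<\delta<x_n-\mathbb E_{P_0}[X]$. Mix $P_0$ with the point mass at $x_n$ to obtain $P$ with mean $\mathbb E_{P_0}[X]+\delta$.

All priors near $P$ stochastically dominate $P_0$, so their distance from $P_0$ is the difference of means. Hence $\operatorname{span}N(P)=\operatorname{span}\{\mathbf 1,X\}$. Choose $1<j<n$ with $x_j\ne\mathbb E_P[X]$. Then
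$$\frac{X-x_j\mathbf 1}{\mathbb E_P[X]-x_j}$$
is a basic point of $\mathcal A(P)^*$ with coordinates of both signs. The ball is a polytope, but it is not a tree polytope. By Theorem 3.1(d), demand without the no-sabotage condition fails to be monotone for this same loss, for some strictly concave $u$ and some $Q$.

## 6. Conclusion

With a fixed premium and a risk-neutral insurer of arbitrary belief, the response of coverage to the loading reveals structure in the set of priors that a single contract conceals. Without the no-sabotage condition, monotonicity for all losses characterizes the sets whose finite marginals are tree polytopes. With the condition, monotonicity for all losses and concave utilities characterizes the smaller class of cores of convex capacities.

Under the no-sabotage condition, a particular utility can admit more sets, as Theorem 4.1 shows. We have not classified all of them, nor treated a premium chosen jointly with the indemnity.

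## Appendix A. Proof of Lemma 2.5

Consider the two operations of Definition 2.4, applied to arbitrary affine spaces $\mathcal A_1,\mathcal A_2$ of vectors summing to one.

At an ambiguity node, $\mathcal A^*=\mathcal A_1^*\times\mathcal A_2^*$, and its basic points are the pairs of basic points.

At a risk node, every $(Z_1,Z_2)\in\mathcal A^*$ has $Z_k\in\operatorname{span}\mathcal A_k^*$. At least one of the two components has a nonzero product with the points of its $\mathcal A_k$. Deleting the other component and rescaling gives a point of $\mathcal A^*$. Hence the basic points are $(Z_1/\theta,0)$ and $(0,Z_2/(1-\theta))$, with $Z_k$ basic in $\mathcal A_k^*$.

In both cases, the nonnegativity condition holds for $\mathcal A$ exactly when it holds for $\mathcal A_1$ and $\mathcal A_2$. This proves necessity by induction. For sufficiency, assume the condition, let $P\in\mathcal A$ be strictly positive, and let $|E|\ge2$. It is enough to split $\mathcal A$ in one of the two ways, with each part containing a strictly positive vector.

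**Step 1: a Boolean function.** For $J\subset E$, put $F(J)=1$ if $\mathcal A$ has a point supported in $J$, and $F(J)=0$ otherwise. By linear algebra, $F(J)=0$ exactly when some point of $\mathcal A^*$ vanishes on $J$.

The *minterms* of $F$, meaning the minimal $J$ with $F(J)=1$, are thus the supports of basic points of $\mathcal A$. The *maxterms*, meaning the minimal $K$ with $F(E\setminus K)=0$, are the supports of basic points of $\mathcal A^*$.

Let $y\in\mathcal A$ be basic and $i\in\operatorname{supp}y$. Some basic $Z\in\mathcal A^*$ vanishes on $\operatorname{supp}y\setminus\{i\}$. Then $y_iZ_i=1$, so $y_i>0$. Hence the basic points of $\mathcal A$ are nonnegative too.

The nonnegative parts of $\mathcal A$ and $\mathcal A^*$ are polytopes containing the strictly positive vectors $P$ and $\mathbf 1$, respectively. Their vertices are basic. Therefore the basic points affinely span each space, and every element of $E$ lies in a minterm.

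**Step 2: a minterm and a maxterm meet exactly once.** Let $y\in\mathcal A$ and $Z\in\mathcal A^*$ be basic, with supports $J$ and $K$. These supports meet because $y\cdot Z=1$. Suppose that $|J\cap K|\ge2$, and fix $i\in J\cap K$.

The projection of $\mathcal A$ onto $\mathbb R^K$ is the whole hyperplane $\{y':Z\cdot y'=1\}$. Otherwise, $\mathcal A^*$ would have a second point supported in $K$. Consequently,
$$D:=\{e\in\mathcal A-\mathcal A:\ e=0\text{ on }K\setminus J\}$$
contains a vector with $e_i\ne0$.

Restriction to $E\setminus J$ is injective on $D$, because $y$ is basic. Its image is spanned by vectors of minimal nonempty support. We can therefore choose $e\in D$ with $e_i\neq0$ whose restriction has such a minimal support $H$. The set $H$ is disjoint from $J\cup K$. By minimality and injectivity, the points of $\mathcal A$ supported in $J\cup H$ form the line $y+\mathbb Re$.

Fix $h\in H$ and choose the sign of $e$ so that $e_h>0$. If $m\in J$ and $e_m\ne0$, then $y-(y_m/e_m)e$ is the only point of $\mathcal A$ supported in $(J\cup H)\setminus\{m\}$. It is basic, hence nonnegative. Its $h$th coordinate forces $e_m<0$.

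Thus $e\le0$ on $J$, $e_i<0$, and $e=0$ on $K\setminus J$. Since $Z>0$ on $K$, we obtain $Z\cdot e<0$. This contradicts $e\in\mathcal A-\mathcal A$.

**Step 3: the split.** We use Gurvich's theorem, as proved in [16]. It states that a monotone Boolean function depending on all its variables can be written with AND and OR, using each variable once, if and only if every minterm meets every maxterm exactly once.

Hence there is a partition $E=E_1\cup E_2$ into nonempty sets such that $F=F_1\vee F_2$ or $F=F_1\wedge F_2$, where $F_k$ depends only on $E_k$.

*Case 1: $F=F_1\vee F_2$.* Every basic point of $\mathcal A$ is supported in $E_1$ or in $E_2$. Let $\mathcal A_k$ be the affine hull of those supported in $E_k$. Their average is strictly positive on $E_k$, by Step 1. Since the basic points affinely span $\mathcal A$, this is an ambiguity node.

*Case 2: $F=F_1\wedge F_2$.* Every basic point of $\mathcal A^*$ is supported in $E_1$ or in $E_2$. Therefore $\operatorname{span}\mathcal A^*=T_1\times T_2$, with $\mathbf 1_{E_k}\in T_k\subset\mathbb R^{E_k}$. It follows that
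$$\mathcal A=(P|_{E_1}+T_1^\perp)\times(P|_{E_2}+T_2^\perp).$$
This is a risk node with $\theta=P(E_1)$, and both parts contain strictly positive vectors. ∎
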